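\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{Defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Degree--Cost Comparison in Driftless Infinite Horizon LQG-GMFGs with Constant Initial Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nodal equilibrium costs are studied for the scalar, driftless, infinite horizon linear quadratic Gaussian (LQG) Graphon Mean Field Game (GMFG) of \citet{FGC22}, with a constant nonzero initial mean. For every graphon and all parameter values, the cost at a node is shown to be at most $\Lambda=1.4246\ldots$ times the cost at any node of smaller or equal degree. The constant $\Lambda$ is explicit and cannot be lowered. On stochastically monotone graphons, the ordering by cost is exactly the reverse of the ordering by degree. Furthermore, where the graphon is twice differentiable and the degree has nonzero second derivative, a node has strict local minimal cost for all large discount rates if and only if it has strict local maximal degree and all walk densities are stationary there.
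\end{abstract}

\section{INTRODUCTION}

This paper concerns the effect of network position on equilibrium costs in Graphon Mean Field Games. These games were introduced by \citet{CH18}, and their linear quadratic theory is developed in, for example, \citet{ACL22} and \citet{GCH23}. The closest earlier work is \citet{FGC22}. Its final proposition states that strict local maximal degree and strict local minimal cost are equivalent, for finite rank graphons under conditions on the eigenvalues and eigenfunctions. The sequel \citet{FGCH24}, according to its abstract, gives explicit Nash values and, under additional assumptions, sufficient conditions for local minima, illustrated on the uniform attachment graphon. In \citet{Gao22} the nodal cost is interpreted as a fixed-point centrality.

One eigenvalue condition of \citet{FGC22} is met by no nonzero graphon, and the equivalence is false if that condition is simply deleted (Remarks \ref{rem:A5} and \ref{rem:example}). For the same model, with constant nonzero initial means, we prove three results in its place.
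\begin{itemize}
\item The equivalence holds at all nodes and for all parameters on stochastically monotone graphons, with no rank or smoothness assumption (Proposition \ref{prop:monotone}).
\item Where the graphon is twice differentiable and the degree has nonzero second derivative, we give a necessary and sufficient condition for a node to have strict local minimal cost for all large discount rates (Proposition \ref{prop:local}).
\item On every graphon and for all parameters, degree ranks the costs of any two nodes correctly up to the factor $\Lambda=1.4246\ldots$, and this factor is optimal (Proposition \ref{prop:main}).
\end{itemize}
The last of these is the main result. To our knowledge, no comparison of this kind valid for all graphons was known.

The proofs rest on a formula for the cost in terms of the centralities of \citet{Katz53} and \citet{Bon87}. The link between these centralities and static quadratic games is due to \citet{BCZ06}; see \citet{PO23} for graphons. Here it appears at each frequency of the dynamic game.

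The model originates in a game with clusters $C_1,\dots,C_n$ of agents at the nodes of a graph with weights $g^n_{k,l}$. An agent $i\in C_k$ has dynamics $dx^i_t=bu^i_tdt+\sigma dw^i_t$ and pays a discounted quadratic cost for its control effort and for its distance from
\[
z^{k,n}_t=\frac1n\sum_{l=1}^n g^n_{k,l}\frac1{|C_l|}\sum_{j\in C_l}x^j_t .
\]
We work directly with the limit model for large graphs and large clusters. The network is then a graphon \citep{Lov12}, that is, a symmetric Borel function $g:[0,1]^2\to[0,1]$, which we take to be defined at every point. The representative agent at $\alpha\in[0,1]$ has dynamics and cost
\begin{align}
dx^\alpha_t&=bu^\alpha_tdt+\sigma dw^\alpha_t,\qquad x^\alpha_0\sim\mathcal N(m^\alpha,\nu^2),\label{eq:dyn}\\
J(u^\alpha,z^\alpha)&=\E\int_0^\infty e^{-\rho t}\big[r(u^\alpha_t)^2+(x^\alpha_t-z^\alpha_t)^2\big]dt .\label{eq:cost}
\end{align}
Here $b\ne0$, $r,\rho,\nu>0$, $\sigma\ge0$, the Brownian motion $w^\alpha$ is independent of $x^\alpha_0$, and $m:\alpha\mapsto m^\alpha$ is bounded and Borel.

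\section{The LQG-GMFG Problem on an Arbitrary Graphon}

\subsection{Infinite Horizon Equilibria}

A control is admissible if it is progressively measurable and $\E\int_0^\infty e^{-\rho t}u_t^2dt<\infty$. Let $\mathcal Z$ be the Banach space of deterministic Borel flows $(z^\alpha_t)$ with finite norm
\[
\|z\|=\sup_\alpha\Big(\int_0^\infty e^{-\rho t}(z^\alpha_t)^2dt\Big)^{1/2},
\]
where flows at distance zero are identified. We write
\[
\ip{\phi}{\psi}=\int_0^1\phi\psi,\qquad g_\alpha=g(\alpha,\cdot),\qquad (G\phi)(\alpha)=\ip{g_\alpha}{\phi}.
\]
The operator $G$ preserves nonnegativity and has norm at most $1$, both on bounded Borel functions and on $L^2[0,1]$. It is self-adjoint on $L^2[0,1]$, and $\|G\|$ denotes its norm there. Hence, for $0\le y<1$, the operator
\[
R_y:=(I-yG)^{-1}=\sum_{n\ge0}y^nG^n
\]
acts on both spaces, preserves nonnegativity, and is self-adjoint and positive definite on $L^2[0,1]$.

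\begin{Defn}[Equilibrium]
A flow $z\in\mathcal Z$ is an equilibrium if the optimal states $x^{\alpha,o}$ for \eqref{eq:dyn}--\eqref{eq:cost} satisfy
\[
z^\alpha_t=\int_0^1g(\alpha,\beta)\E[x^{\beta,o}_t]\,d\beta\qquad\text{for all }\alpha,t.
\]
The optimal cost at node $\alpha$ is then denoted by $J(\alpha)$.
\end{Defn}

Define the constants
\[
\kappa=\frac{b^2}r,\qquad a=\frac\rho2,\qquad \theta=\sqrt{a^2+\kappa},\qquad
q=\frac\kappa{\theta^2}=\frac{4b^2}{4b^2+r\rho^2}\in(0,1).
\]
Large discount rates correspond to small $q$. Let $\Pi$ be the positive root of the Riccati equation $\kappa\Pi^2+\rho\Pi=1$, and put $J_0=\Pi(\nu^2+\sigma^2/\rho)$.

We use the sine transform $\hat f(\omega)=\sqrt{2/\pi}\int_0^\infty f_t\sin(\omega t)\,dt$, which is unitary on $L^2(0,\infty)$. Let $\Gamma$ be the operator which multiplies $\hat f$ by
\[
y(\omega)=\frac{\kappa}{\theta^2+\omega^2}\in(0,q].
\]
It has norm $q$. It is $\kappa$ times the Dirichlet Green operator of $\theta^2-d^2/dt^2$, so it has the nonnegative kernel $\frac\kappa{2\theta}(e^{-\theta|t-s|}-e^{-\theta(t+s)})$.

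\begin{prop}\label{prop:br}
Fix $z\in\mathcal Z$ and $\alpha\in[0,1]$, and set $\zeta^\alpha_t=e^{-at}(m^\alpha-z^\alpha_t)$. There is a unique optimal control. The function $\xi^\alpha_t=e^{-at}(\E[x^{\alpha,o}_t]-m^\alpha)$ equals $-\Gamma\zeta^\alpha$, and the optimal cost is
\begin{equation}\label{eq:brcost}
J_0+\int_0^\infty\big(1-y(\omega)\big)\hat\zeta^\alpha(\omega)^2d\omega .
\end{equation}
\end{prop}

\begin{proof}
We omit $\alpha$. Write $u=\bar u+\tilde u$ and $x=\bar x+\tilde x$, where bars denote expectations. The cost is the sum of a centred part and a deterministic part, which can be minimized separately.

For an admissible control, $e^{-\rho t}\E[\tilde x_t^2]$ is integrable. It\^o's formula for $e^{-\rho t}\Pi\tilde x_t^2$ and the Riccati equation give
\[
\E\int_0^\infty e^{-\rho t}(r\tilde u_t^2+\tilde x_t^2)\,dt
=J_0+r\,\E\int_0^\infty e^{-\rho t}\Big(\tilde u_t+\frac{b\Pi}r\tilde x_t\Big)^2dt .
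\]
The minimum $J_0$ is attained only by $\tilde u=-(b\Pi/r)\tilde x$, which is admissible and centred.

Now put $\xi_t=e^{-at}(\bar x_t-m)$. Since $\dot\xi+a\xi=be^{-at}\bar u$ and $\xi_0=0$, the map $\bar u\mapsto\xi$ is a bijection from the deterministic admissible controls onto $H^1_0(0,\infty)$. As $\int_0^\infty\xi\dot\xi\,dt=0$, the deterministic part of the cost is
\[
\int_0^\infty\Big[\frac{\dot\xi^2+a^2\xi^2}\kappa+(\xi+\zeta)^2\Big]dt
=\int_0^\infty\Big[\frac{(\hat\xi+y\hat\zeta)^2}y+(1-y)\hat\zeta^2\Big]d\omega .
\]
Here we used Parseval's identity and $(\omega^2+a^2)/\kappa=1/y-1$. The unique minimizer is given by $\hat\xi=-y\hat\zeta$. It lies in $H^1_0(0,\infty)$ because $\omega y(\omega)$ is bounded.
\end{proof}

\begin{prop}\label{prop:exist}
For every graphon there is a unique equilibrium in $\mathcal Z$. It is continuous in $t$ and bounded by $\sup|m|$, and so are the optimal mean states.
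\end{prop}

\begin{proof}
We have $\Gamma(e^{-a\cdot})_t=e^{-at}-e^{-\theta t}$. By Proposition \ref{prop:br}, the optimal mean state for a flow $z$ is therefore
\[
\bar x^\alpha_t=m^\alpha e^{-(\theta-a)t}+e^{at}\,\Gamma(e^{-a\cdot}z^\alpha)_t .
\]
By Minkowski's inequality, $z\mapsto G\bar x$ is a contraction of $\mathcal Z$ with constant at most $q$. Its fixed point is the unique equilibrium.

Since the kernel of $\Gamma$ is nonnegative, $|z|\le\sup|m|$ implies $|\bar x|\le\sup|m|$. The closed set of such flows is thus invariant, and it contains the fixed point. Each $\bar x^\alpha$ is continuous, so $z^\alpha$ is continuous by dominated convergence.
\end{proof}

\subsection{Costs at Equilibrium}

From now on, $T$ is an auxiliary random variable with density $\frac2\pi\sqrt{(1-\tau)/\tau}$ on $(0,1)$, and $Y:=qT$.

\begin{prop}\label{prop:formula}
For every graphon and every $\alpha\in[0,1]$,
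\begin{equation}\label{eq:general}
J(\alpha)=J_0+\frac1{2\theta}\,\E\left[\frac{\big(R_Y(m-Gm)\big)(\alpha)^2}{1-Y}\right].
\end{equation}
\end{prop}

\begin{proof}
The consistency condition reads $\zeta_t=e^{-at}(m-Gm)-G\xi_t$. By Proposition \ref{prop:exist}, $\zeta$ and $\xi$ are $O(e^{-at})$ uniformly in $\alpha$. Their transforms are thus continuous in $\omega$ and bounded in $\alpha$, and the transform commutes with $G$. Using $\hat\xi=-y\hat\zeta$ and solving for $\hat\zeta$, we obtain
\[
\hat\zeta(\omega)=\sqrt{\frac2\pi}\,\frac\omega{\omega^2+a^2}\,R_{y(\omega)}(m-Gm).
\]
Insert this in \eqref{eq:brcost} and substitute $\omega=\theta\sqrt{(1-\tau)/\tau}$. Then $y=q\tau$, $\omega^2+a^2=\theta^2(1-y)/\tau$ and $2\omega\,d\omega=-\theta^2\tau^{-2}d\tau$. Hence
\[
\frac2\pi\,\frac{\omega^2(1-y)}{(\omega^2+a^2)^2}\,|d\omega|
=\frac1{2\theta}\cdot\frac2\pi\sqrt{\frac{1-\tau}\tau}\,\frac{|d\tau|}{1-q\tau},
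\]
which gives \eqref{eq:general}.
\end{proof}

\section{Minimal Costs and Maximal Degree Nodes}

\textbf{Assumption (B1)} There is a real number $m\ne0$ such that $m^\alpha=m$ for all $\alpha$.

\medskip
Let $\delta=G1$ be the degree, and let $\delta_n=G^n1$ be the density of walks of length $n$ from a node. For $0\le y<1$, define the nonnegative functions
\[
D_y=R_y1,\qquad K_y=GD_y=\sum_{n\ge1}y^{n-1}\delta_n,\qquad H_y=R_y(1-\delta).
\]
The first two are the usual normalizations of Katz--Bonacich centrality. The definitions give
\begin{equation}\label{eq:ids}
D_y=1+yK_y,\qquad H_y=D_y-K_y=1-(1-y)K_y,\qquad (1-y)D_y=1-yH_y .
\end{equation}
Under (B1), Proposition \ref{prop:formula} becomes
\begin{equation}\label{eq:V}
J(\alpha)=J_0+\frac{m^2}{2\theta}V_q(\alpha),\qquad V_q(\alpha):=\E\left[\frac{H_Y(\alpha)^2}{1-Y}\right].
\end{equation}
In particular, the ordering of the nodes by cost depends on the parameters only through $q$.

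\begin{remark}\label{rem:A5}
The final proposition of \citet{FGC22} uses the following hypotheses: (A1) all eigenvalues of $G$ are less than $1$; (A2) $g=\sum_{\ell=1}^L\lambda_\ell f_\ell\otimes f_\ell$ with $\lambda_\ell\neq0$ and orthonormal $f_\ell$; (A3), which is (B1); (A4) $\ip1{f_\ell}<0$ for all $\ell$; the curvature condition $f_\ell''(\alpha^*)>0$ for all $\ell$; and
\[
\text{(A5)}\qquad \sqrt{a^2+\kappa(1-\lambda_k)}+\sqrt{a^2+\kappa(1-\lambda_\ell)}=\rho/2\quad\text{for all }k,\ell .
\]
Since $\lambda_\ell\le1$, the left side of (A5) is at least $\rho$. Thus (A5) fails whenever $L\ge1$. Of these hypotheses, we keep only (A3).
\end{remark}

\subsection{Exact Correspondence}

The next assumption is stochastic monotonicity in the sense of \citet{Dal68}, with the nodes ordered by degree.

\medskip\noindent
\textbf{Assumption (B2)} Whenever $\delta(\alpha)\ge\delta(\beta)$, one has $\int_{\{\delta>s\}}g_\alpha\ge\int_{\{\delta>s\}}g_\beta$ for all real $s$.

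\medskip
This holds whenever any two rows $g_\alpha,g_\beta$ are pointwise comparable, which is the neighbourhood inclusion order studied for centralities by \citet{SB16}. Examples are all rank one graphons, all threshold graphons, and the uniform attachment graphon $1-\max(\alpha,\beta)$.

\begin{prop}\label{prop:monotone}
Under (B1) and (B2), for all parameter values and all nodes $\alpha,\beta$,
\[
J(\alpha)<J(\beta)\iff\delta(\alpha)>\delta(\beta).
\]
In particular, a node has strict local maximal degree if and only if it has strict local minimal cost.
\end{prop}

\begin{proof}
Call a bounded Borel function $\phi\ge0$ ordered if $\delta(\alpha)\ge\delta(\beta)$ implies $\phi(\alpha)\ge\phi(\beta)$. For such $\phi$, each set $\{\phi>t\}$ has the form $\{\delta>s\}$ or $\{\delta\ge s\}$. The inequality in (B2) extends to sets of the second form by taking limits. Since $G\phi=\int_0^\infty G1_{\{\phi>t\}}\,dt$, the function $G\phi$ is ordered. By induction, every $\delta_n$ is ordered.

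Hence $\delta(\alpha)\ge\delta(\beta)$ implies
\[
0\le H_y(\alpha)\le H_y(\beta)-(1-y)\big(\delta(\alpha)-\delta(\beta)\big).
\]
By \eqref{eq:V}, $J(\alpha)\le J(\beta)$, with strict inequality if $\delta(\alpha)>\delta(\beta)$. Exchanging $\alpha$ and $\beta$ gives the converse.
\end{proof}

We now drop (B2) and examine a single node $\alpha^*\in(0,1)$. Primes denote derivatives with respect to the node.

\medskip\noindent
\textbf{Assumption (B3)} The map $\alpha\mapsto g_\alpha\in L^1[0,1]$ is twice differentiable near $\alpha^*$, and $\delta''(\alpha^*)\ne0$.

\begin{Defn}
The node $\alpha^*$ is walk-stationary if $\delta_n'(\alpha^*)=0$ for all $n\ge1$.
\end{Defn}

\begin{prop}\label{prop:local}
Suppose that (B1) and (B3) hold.
\begin{enumerate}
\item[(i)] Let $\alpha^*$ be walk-stationary. Then $J'(\alpha^*)=0$ for every $q$. If $K_y''(\alpha^*)\ne0$ for all $y\in[0,q)$, then $\alpha^*$ has strict local maximal degree if and only if it has strict local minimal cost. The condition on $K_y''$ holds whenever
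\[
q\le q_0:=\frac{|\delta''(\alpha^*)|}{|\delta''(\alpha^*)|+\|g''_{\alpha^*}\|_{L^1}} .
\]
\item[(ii)] If $\alpha^*$ is not walk-stationary, the set of $q$ for which $J'(\alpha^*)=0$ has no accumulation point in $[0,1)$. This set is finite if $\|G\|<1$.
\end{enumerate}
Consequently, $\alpha^*$ has strict local minimal cost for all sufficiently small $q$ if and only if it has strict local maximal degree and is walk-stationary.
\end{prop}

\begin{proof}
We have $K_y(\alpha)=\ip{g_\alpha}{D_y}$ and $1\le D_y\le1/(1-y)$. Since $Y\le q<1$, we may differentiate under the expectation in \eqref{eq:V}, which gives
\begin{equation}\label{eq:derivs}
V_q'=-2\E[H_YK_Y'],\qquad V_q''=2\E[(1-Y)(K_Y')^2]-2\E[H_YK_Y''] .
\end{equation}

We first dispose of a boundary case. If $\delta(\alpha^*)=1$, then $g_{\alpha^*}=1$ almost everywhere and
\[
\|g_\alpha-g_{\alpha^*}\|_{L^1}=1-\delta(\alpha)=o(|\alpha-\alpha^*|).
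\]
So $g'_{\alpha^*}=0$, and $\alpha^*$ is walk-stationary. Moreover $H_y(\alpha^*)\ge y\ip1{1-\delta}$, and $\ip1{1-\delta}>0$ because $\delta''(\alpha^*)\ne0$. If instead $\delta(\alpha^*)<1$, then $H_y(\alpha^*)\ge1-\delta(\alpha^*)$. In both cases $H_y(\alpha^*)>0$ for $y>0$.

\textit{Step 1.} Let $\alpha^*$ be walk-stationary. Then $K_y'(\alpha^*)=0$ for all $y$, so $V_q'(\alpha^*)=0$. If the continuous function $y\mapsto K_y''(\alpha^*)$ has no zero in $[0,q)$, it has there the sign of $K_0''(\alpha^*)=\delta''(\alpha^*)$. By \eqref{eq:derivs}, $V_q''(\alpha^*)$ is then nonzero and of the opposite sign, which proves the equivalence. For $y<q_0$ there is no zero, because
\[
|K_y''(\alpha^*)-\delta''(\alpha^*)|=|\ip{g''_{\alpha^*}}{D_y-1}|\le\frac y{1-y}\|g''_{\alpha^*}\|_{L^1}<|\delta''(\alpha^*)| .
\]

\textit{Step 2.} Otherwise, let $n$ be the least index with $\delta_n'(\alpha^*)\ne0$. We have $H_y=\sum_{j\ge0}y^j(\delta_j-\delta_{j+1})$ with $0\le\delta_j\le1$, and $|\delta_j'(\alpha^*)|\le\|g'_{\alpha^*}\|_{L^1}\sup\delta_{j-1}$. So $V_q'(\alpha^*)$ is a power series in $q$ converging for $|q|<1$, and
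\begin{equation}\label{eq:lead}
V_q'(\alpha^*)=-2\big(1-\delta(\alpha^*)\big)\,\delta_n'(\alpha^*)\,\E[T^{n-1}]\,q^{n-1}+O(q^n).
\end{equation}
The leading coefficient is nonzero, since $\delta(\alpha^*)<1$ in this case. The zeros therefore cannot accumulate in $[0,1)$. If $\|G\|<1$, then $\sup\delta_j\le\|\delta_{j-1}\|_{L^2}\le\|G\|^{j-1}$. The radius of convergence then exceeds $1$, and there are finitely many zeros in $[0,1]$.

The last assertion follows from (i) and (ii).
\end{proof}

\begin{remark}
It is known that Katz rankings approach the degree ranking as $y\to0$ \citep{BK15}. By \eqref{eq:lead}, the stationary points of cost and degree can nevertheless differ for every small $q>0$.
\end{remark}

\begin{remark}\label{rem:example}
Proposition \ref{prop:local} supplies an exact replacement for (A5). Assume (B1) and (A2) with $L\ge1$ and twice differentiable $f_\ell$. Suppose that $\lambda_\ell\ip1{f_\ell}f_\ell''(\alpha^*)<0$ for all $\ell$; for positive eigenvalues this follows from (A4) and the curvature condition. We have
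\[
\delta_n=\sum_\ell\lambda_\ell^n\ip1{f_\ell}f_\ell,\qquad K_y=\sum_\ell\frac{\lambda_\ell\ip1{f_\ell}}{1-y\lambda_\ell}f_\ell ,
\]
so $K_y''(\alpha^*)<0$ for all $y\in[0,1)$. Thus $\alpha^*$ has strict local minimal cost for \emph{all} parameter values if and only if it is walk-stationary. By the invertibility of Vandermonde matrices, this means that
\[
\sum_{\ell:\,\lambda_\ell=\lambda}\ip1{f_\ell}f_\ell'(\alpha^*)=0\quad\text{for every nonzero eigenvalue }\lambda .
\]

Maximality of the degree does not imply this condition. Take
\[
g(\alpha,\beta)=\alpha\beta+\tfrac12(1-\alpha^2)(1-\beta^2).
\]
This is at most $1$ by the Cauchy--Schwarz inequality, since $g(\alpha,\alpha)=(1+\alpha^4)/2$. The nonzero eigenvalues solve $\lambda^2-\frac35\lambda+\frac{83}{1440}=0$, so $\lambda_1\approx0.480$ and $\lambda_2\approx0.120$. Also
\[
\delta=\tfrac12\alpha+\tfrac13(1-\alpha^2),\qquad \delta_2=\tfrac14\alpha+\tfrac{109}{720}(1-\alpha^2).
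\]
Since $\delta''<0$ and $\delta_2''/\delta''=109/240\in(\lambda_2,\lambda_1)$, both numbers $\ip1{f_\ell}f_\ell''$ are negative. After a choice of signs for the $f_\ell$, every hypothesis in Remark \ref{rem:A5} other than (A5) holds. The degree has its unique maximum at $3/4$, where $\delta_2'=11/480$. Hence
\[
K_y'(3/4)=\frac{11\,y}{480(1-y\lambda_1)(1-y\lambda_2)}>0\qquad(0<y<1).
\]
By \eqref{eq:derivs}, $J'(3/4)<0$ for all parameter values, so this node never has locally minimal cost.
\end{remark}

\subsection{The Sharp Comparison on Arbitrary Graphons}

We now determine by how much the ranking by degree can fail. Define
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_{0\le p\le1}\Phi(p),\qquad \Phi(p):=1+\frac{p^2(1-p)(8+3p-2p^2-p^3)}{(1+p)(1+3p^2)} .
\end{equation}
Numerically, $\Lambda=1.4246\ldots$, attained near $p=0.473$. The proofs use only that $\Lambda\ge\Phi(1/2)=239/168>5/4$ and that the maximum is interior, which holds since $\Phi(0)=\Phi(1)=1$.

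For $c\in[0,1]$, put
\[
Z_c(y)=\frac c{1-y+cy}.
\]
This is the value of $H_y$ on a graphon of constant degree $1-c$. The next proposition shows that a single such function, with $c$ independent of $y$, bounds $H_y(\beta)$ from below and controls $H_y(\alpha)-H_y(\beta)$ from above.

\begin{prop}\label{prop:sandwich}
Let $g$ be any graphon, let $\delta(\alpha)\ge\delta(\beta)$, and set $c=\ip{1-g_\beta}{1-\delta}\in[0,1]$. For all $y\in[0,1)$,
\begin{equation}\label{eq:sandwich}
H_y(\beta)\ge Z_c(y),\qquad H_y(\alpha)\le H_y(\beta)+y(1-y)Z_c(y).
\end{equation}
\end{prop}

\begin{proof}
We omit the subscript $y$. Put $v=1-g_\beta$ and $k=1-\delta$, so that $c=\ip vk$.

\textit{Step 1.} Let $F=G(vD)\ge0$. Since $g\le1$, we have $G(g_\beta D)\le\ip{g_\beta}D=K(\beta)$ at every node. Therefore
\begin{equation}\label{eq:Dbound}
D=1+yG(g_\beta D)+yF\le D(\beta)+F .
\end{equation}
By the symmetry of $g$, followed by \eqref{eq:Dbound} and $\delta\le1$,
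\[
\ip1F=\ip{v\delta}D\le\ip v\delta D(\beta)+\ip vF .
\]
That is, $\ip{g_\beta}F\le\ip v\delta D(\beta)$. Integrating \eqref{eq:Dbound} against $g_\beta$ now gives
\[
K(\beta)\le\big(\delta(\beta)+\ip v\delta\big)D(\beta)=(1-c)D(\beta).
\]
By \eqref{eq:ids}, $H(\beta)\ge cD(\beta)$, and hence $(1-y)H(\beta)\ge c(1-yH(\beta))$. This is the first inequality in \eqref{eq:sandwich}.

\textit{Step 2.} Let $\bar G$ be the operator with kernel $1-g$, and set
\[
\psi=\bar Gv,\qquad X=\ip\psi D,\qquad M=\ip1D\ge1 .
\]
Then $0\le\psi\le\bar G1=k$ and $\ip\psi1=c$. We claim that $X\le Z_c(y)$, or equivalently
\begin{equation}\label{eq:claim}
(1-y)X\le c(1-yX).
\end{equation}

Suppose first that $X\le cM$. Since $R$ is self-adjoint, $\ip1H=\ip kD\ge X$. By \eqref{eq:ids},
\[
(1-y)X\le c(1-y)M=c\big(1-y\ip1H\big)\le c(1-yX).
\]

Suppose next that $X>cM$. We use that $R$ preserves nonnegativity, and then the Cauchy--Schwarz inequality for the positive definite form $\ip\cdot{R\,\cdot}$:
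\[
\ip\psi H=\ip\psi{Rk}\ge\ip\psi{R\psi}\ge\frac{\ip\psi{R1}^2}{\ip1{R1}}=\frac{X^2}M\ge cX .
\]
By \eqref{eq:ids}, $(1-y)X=c-y\ip\psi H\le c-ycX$. So \eqref{eq:claim} holds in both cases.

\textit{Step 3.} We have $D=1+yM-y\bar GD$, with $\bar GD\ge0$ and $g_\alpha-g_\beta\le v$. Hence
\begin{align*}
K(\beta)-K(\alpha)&=\ip{g_\beta-g_\alpha}D\\
&=(1+yM)\big(\delta(\beta)-\delta(\alpha)\big)+y\ip{g_\alpha-g_\beta}{\bar GD}\\
&\le y\ip v{\bar GD}=yX\le yZ_c(y).
\end{align*}
Multiplying by $1-y$ gives the second inequality in \eqref{eq:sandwich}.
\end{proof}

It remains to prove an inequality which no longer involves the graphon.

\begin{prop}\label{prop:scalar}
For all $q\in(0,1)$,
\begin{equation}\label{eq:ratio}
\frac{\E\big[(1+Y(1-Y))^2(1-Y)^{-3}\big]}{\E\big[(1-Y)^{-3}\big]}=\Phi\big(\sqrt{1-q}\big).
\end{equation}
Moreover, for all $q\in(0,1)$ and $c\in[0,1]$,
\begin{equation}\label{eq:scalar}
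\mathcal I(c,q):=\E\left[\frac{(1+Y(1-Y))^2-\Lambda}{(1-Y)(1-Y+cY)^2}\right]\le0 .
\end{equation}
\end{prop}

\begin{proof}
\textit{Step 1.} The Beta integral gives $\E[T^n]=4^{-n}\binom{2n}n/(n+1)$. The generating function of the Catalan numbers then yields
\[
\E\Big[\frac1{x-Y}\Big]=\frac2q\Big(1-\sqrt{1-q/x}\Big),\qquad x>q .
\]
Put $U=1-Y$ and $p=\sqrt{1-q}$. Evaluating this identity and its first two derivatives at $x=1$, and using $\E[T]=1/4$, we get
\[
\E[U^{-1}]=\frac2{1+p},\qquad \E[U^{-2}]=\frac1p,\qquad \E[U^{-3}]=\frac{1+3p^2}{4p^3},\qquad \E[U]=\frac{3+p^2}4 .
\]
Since $(1+YU)^2=1+2U-U^2-2U^3+U^4$, the numerator in \eqref{eq:ratio} exceeds the denominator by
\[
\frac2p-\frac2{1+p}-2+\frac{3+p^2}4=\frac{(1-p)(8+3p-2p^2-p^3)}{4p(1+p)} .
\]
This proves \eqref{eq:ratio}. By \eqref{eq:Lambda}, it follows that $\mathcal I(0,q)\le0$ for every $q$.

\textit{Step 2.} For $x\ge0$ let $y=x/(1+x)$, and define
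\[
\Psi(x)=\frac{(1+y(1-y))^2-\Lambda}{1-y}=2y+y^2-y^3-(\Lambda-1)(1+x).
\]
Using $dy/dx=(1-y)^2$, we find $\Psi''(x)=-(1-y)^3\big(2+12y(1-y)\big)<0$. So $\Psi$ is concave.

The density of $Y$ is proportional to $\sqrt{(q-y)/y}$ on $(0,q)$. In the integral \eqref{eq:scalar}, substitute
\[
\frac y{1-y+cy}=s\tau,\qquad s=\frac q{1-q+cq},\qquad 0<\tau<1 .
\]
Then $cs<1$, and
\[
\frac{dy}{(1-y+cy)^2}=s\,d\tau,\qquad \frac{q-y}y=(1-q+cq)\frac{1-\tau}\tau,\qquad \frac y{1-y}=\frac{s\tau}{1-cs\tau}=:h(\tau).
\]
Thus $\mathcal I(c,q)$ is a positive multiple of $\E[\Psi(h(T))]$. When $c=0$, we have $h(\tau)=s\tau$, and $s=q/(1-q)$ takes every positive value. Step 1 therefore gives
\begin{equation}\label{eq:linear}
\E[\Psi(\ell T)]\le0\qquad\text{for all }\ell>0 .
\end{equation}

\textit{Step 3.} For $c>0$ we use the single crossing argument of \citet{KN63}. Choose $\ell=\E[h(T)]/\E[T]$. As $h(\tau)/\tau$ is strictly increasing, there is $\tau_0\in(0,1)$ such that $h(\tau)-\ell\tau$ has the sign of $\tau-\tau_0$. Since $\Psi'$ is decreasing,
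\[
\Psi(h(\tau))-\Psi(\ell\tau)\le\Psi'(\ell\tau)\big(h(\tau)-\ell\tau\big)\le\Psi'(\ell\tau_0)\big(h(\tau)-\ell\tau\big).
\]
At $\tau=T$ the right side has mean zero. Hence $\E[\Psi(h(T))]\le\E[\Psi(\ell T)]\le0$ by \eqref{eq:linear}.
\end{proof}

\begin{prop}[Main result]\label{prop:main}
Under (B1), for every graphon, all parameter values and all nodes $\alpha,\beta$,
\begin{equation}\label{eq:main}
\delta(\alpha)\ge\delta(\beta)\quad\Longrightarrow\quad J(\alpha)-J_0\le\Lambda\big(J(\beta)-J_0\big)\quad\text{and}\quad J(\alpha)\le\Lambda J(\beta).
\end{equation}
In particular, every node of maximal degree has cost at most $\Lambda\inf_\beta J(\beta)$.

The constant $\Lambda$ cannot be lowered in either inequality. This remains so if $\alpha$ is required to have maximal degree and $g$ is required to be a step graphon with four blocks and $\|G\|<1$.
\end{prop}

\begin{proof}
\textit{Step 1 (upper bound).} Take $c$ as in Proposition \ref{prop:sandwich}, fix $y$, and write $Z=Z_c(y)$. The function $x\mapsto(x+y(1-y)Z)^2-\Lambda x^2$ has derivative
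\[
2\big(y(1-y)Z-(\Lambda-1)x\big).
\]
This is nonpositive for $x\ge Z$, because $y(1-y)\le1/4<\Lambda-1$. Using $H_y(\alpha)\ge0$ and both inequalities in \eqref{eq:sandwich}, we obtain
\begin{align*}
H_y(\alpha)^2-\Lambda H_y(\beta)^2&\le\big(H_y(\beta)+y(1-y)Z\big)^2-\Lambda H_y(\beta)^2\\
&\le Z^2\big[(1+y(1-y))^2-\Lambda\big].
\end{align*}
Divide by $1-y$, put $y=Y$ and take expectations. By Proposition \ref{prop:scalar},
\[
V_q(\alpha)-\Lambda V_q(\beta)\le c^2\,\mathcal I(c,q)\le0 .
\]
With \eqref{eq:V}, this is the first inequality in \eqref{eq:main}. The second follows since $J_0\ge0$ and $\Lambda\ge1$.

\textit{Step 2 (optimality).} Let $p\in(0,1)$ maximize $\Phi$, and choose the parameters so that $q=1-p^2$. For $0<2\eta<\epsilon<1/2$, divide $[0,1]$ into intervals $A,S_1,S_2,P$ of lengths
\[
\epsilon,\qquad \epsilon-2\eta,\qquad 1-2\epsilon+\eta,\qquad \eta .
\]
Put $g=1$ on $(S_1\cup S_2)^2$ and between $P$ and $A\cup S_2$, and $g=0$ elsewhere. The degrees on the four blocks are
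\[
\eta,\qquad 1-\epsilon-\eta,\qquad 1-\epsilon,\qquad 1-\epsilon+\eta .
\]
So $P$ is the set of nodes of maximal degree, and $\|G\|\le\sup\delta<1$. Take $\alpha\in P$ and $\beta\in S_1$.

The function $H_y$ is constant on blocks. The equation $H_y=1-\delta+yGH_y$ is a $4\times4$ linear system, in which $G$ acts as a substochastic matrix depending continuously on $\eta$. As $\eta\to0$, the block values therefore converge, uniformly for $y\in[0,q]$, to the solution of the system with $\eta=0$. That solution is $1$ on $A$ and $Z_\epsilon(y)$ on $S_1\cup S_2$. On $P$ it is
\[
\epsilon+y\big(\epsilon+(1-2\epsilon)Z_\epsilon(y)\big)=Z_\epsilon(y)\big(1+(1-\epsilon)y(1-y)\big).
\]
As $\epsilon\to0$, $Z_\epsilon(y)/\epsilon\to1/(1-y)$ uniformly on $[0,q]$. By \eqref{eq:V} and \eqref{eq:ratio},
\[
\lim_{\epsilon\to0}\lim_{\eta\to0}\frac{J(\alpha)-J_0}{J(\beta)-J_0}
=\lim_{\epsilon\to0}\lim_{\eta\to0}\frac{V_q(\alpha)}{V_q(\beta)}=\Phi(p)=\Lambda .
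\]
Finally, for fixed $\epsilon$ and $\eta$, the ratio $J(\alpha)/J(\beta)$ tends to $V_q(\alpha)/V_q(\beta)$ as $|m|\to\infty$. So the second inequality is sharp as well.
\end{proof}

\begin{remark}
The constant $\Lambda$ is optimal among constants that do not depend on the parameters. For small $q$ a better one is available. Indeed, \eqref{eq:sandwich} gives $H_y(\alpha)\le(1+y(1-y))H_y(\beta)$, so for $q\le1/2$ the implication \eqref{eq:main} also holds with $(1+q(1-q))^2$ in place of $\Lambda$. This factor tends to $1$ as $\rho\to\infty$.
\end{remark}

\section{Conclusion}

For the scalar driftless infinite horizon LQG-GMFG with constant nonzero initial means, the nodal cost is an explicit average over Katz--Bonacich centralities. Maximal degree and minimal cost correspond exactly on stochastically monotone graphons. At a smooth nondegenerate maximum of the degree, they correspond for all large discount rates precisely when the node is walk-stationary. On an arbitrary graphon, the ranking by degree is correct up to the optimal factor $\Lambda=1.4246\ldots$. We have not determined the optimal factor for each fixed $q$, and vector valued states are not treated here.

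\end{document}
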